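\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\fotlx}{\textsf{FOTLX}}
\newcommand{\fotlf}{\textsf{FOTLXF}}
\newcommand{\few}{\mathsf{few}\,}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\uP}{\mathcal{U}}
\newcommand{\iP}{\mathcal{I}}
\newcommand{\sP}{\mathcal{S}}
\newcommand{\eP}{\mathcal{E}}
\newcommand{\Says}{\mathit{Says}}
\newcommand{\bx}[1]{\mathit{#1}}

\title{Deciding Linear Resilience of Protocols with $t+1$ and $n-t$ Guards\\
in First-Order Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how many faults a finite-state protocol tolerates. Our
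protocols have $n$ identical processes, at most $t$ of them Byzantine, and
guards that test whether a message has come from $t+1$, or from $n-t$, senders.
Their control structure is unrestricted. Correctness is given by a monadic,
monodic first-order temporal sentence without equality, so liveness and fairness
are included. For each fixed integer $c\ge 3$, correctness for all $n>ct$ is
undecidable. We prove that it is nevertheless decidable whether \emph{some} $c$
works, in space polynomial in the protocol and exponential in the correctness
condition. If no $c$ works, then for every large $n$ the protocol already fails
with $t=O(n^{1-\varepsilon})$, where $\varepsilon>0$ depends only on the number
of states and the length of the condition. Both results follow from a dichotomy
for the logic, over finite domains, extended with positive occurrences of the
quantifier `at most $t$'. Decidability is lost if a guard $2t+1$ is added.
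\end{abstract}

\section{Introduction}

In \emph{monodic} first-order temporal logic a temporal operator governs at most
one free variable. This logic has decidable fragments~\cite{HWZ00} that suit
systems of identical finite-state processes. Dixon, Fisher, Konev and
Lisitsa~\cite{DFKL07} combined the monadic fragment with XOR constraints, and
used the resulting logic, \fotlx, to treat safety and liveness of asynchronous
broadcast protocols with any number of processes. They mention failures and
guarded actions as variations of their model, and leave for further work the
boundary at which such variations become undecidable.

A basic question about a fault-tolerant protocol is how many faults it
tolerates. The answer usually has the form $n>ct$, where $n$ is the number of
processes and $t$ bounds the number of faulty ones. Protocols achieve this by
counting messages, and counting is an obstacle to automatic verification.
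Equality alone makes monodic reasoning undecidable~\cite{DFL02}. Verification
with threshold guards is undecidable for synchronous protocols~\cite{SKWZ19},
for asynchronous round-based ones~\cite{BGR26}, and for mixtures of synchronous
and asynchronous steps~\cite{EJ26}.

We show that, for the two guards $t+1$ and $n-t$, decidability returns when the
constant $c$ is left open. Call a protocol \emph{linearly resilient} if there is
a $c$ such that it is correct whenever $n>ct$. To study this property we add to
\fotlx{} sentences $\few x.\,\psi(x)$, read `at most $t$ elements satisfy
$\psi$'. Incorrect runs can be described using only positive occurrences of such
sentences. The question is then whether a specification has models that are
arbitrarily large compared with $t$.

Consider, for example, processes with three exclusive states, subject to the
following clauses at every moment.
\[
\begin{array}{ll}
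1. & \mathbf{start}\imp\forall x.\,s_a(x)\\
2. & \forall x.\,(s_a(x)\imp\Next(s_a(x)\lor s_d(x)))\\
3. & \forall x.\,(s_d(x)\lor s_b(x)\imp\Next s_b(x))\\
4. & \few x.\,s_d(x)\\
5. & \Diamond\forall x.\,s_b(x)
\end{array}
\]
Every process must pass through $s_d$, which holds at most $t$ of them. There
are still models of every size with $t=1$, since the processes can cross one by
one. If we also require that $s_d$ is inhabited at no more than three moments,
then every model has at most $3t$ elements. So $\few$can be neither ignored nor
read as `none'. A decision procedure has to recognise when a small transfer can
be repeated, and such repetitions can be nested.

Our main result, Theorem~\ref{th:main}, concerns monadic, monodic specifications
in normal form, with positive occurrences of $\few\!$, over finite domains. Let
$K$ be the number of predicate colours, the parameter that XOR constraints
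reduce in~\cite{DFKL07}. Then either all models have size $O(t)$, or there are
models of every large size $m$ with $t=O(m^{1-1/K})$. Which case holds is
decidable in space polynomial in $K$ and the length of the specification. The
exponent cannot be lowered below $1-1/(K-2)$, and the corresponding question for
a fixed ratio is undecidable (Section~\ref{sec:limits}).
Section~\ref{sec:systems} transfers these results to Byzantine protocols.

The proof builds on the sequential flow problem of Colcombet, Fijalkow and
Ohlmann~\cite{CFO20}, and on the semigroup with which Gimbert, Mascle and
Totzke~\cite{GMT25} solve it. The new ingredients are a reduction from finite
temporal models to such flows, and a proof that repetitions need only be nested
to depth $K-1$, however large the global control is. This depth bound gives both
the space bound and the exponent.

\section{\fotlf}

\subsection{First-Order Temporal Logic}

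\paragraph{Syntax.}
\emph{Plain} formulae are built from propositions and unary predicates, using
the Boolean operators, $\forall$, $\exists$, and the temporal operators
$\mathbf{start}$, $\Next$, $\Box$, $\Diamond$, $\mathsf U$ and $\mathsf W$.
There is no equality, and there are no function symbols or constants. (A
constant can be imitated by a rigid, non-empty predicate whose members always
agree on all predicates.) We allow as a further atom any sentence
$\few x.\,\psi$, where $\psi$ is plain and has no free variable other than $x$.

\paragraph{Semantics.}
A structure has a \emph{finite} non-empty domain $D$, and an interpretation of
the propositions and predicates at each moment $0,1,2,\dots$. Its \emph{size} is
$|D|$. It also has a non-empty family of subsets of $D$, called \emph{small},
which is closed under subsets. Neither $D$ nor this family changes with time.
The sentence $\few x.\,\psi$ holds at a moment if the set of elements that then
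satisfy $\psi$ is small. The other operators have their usual meaning. A
\emph{model} of a sentence is a structure in which it holds at moment $0$. For
an integer $t\ge1$, a \emph{$t$-model} is a model whose small sets are those
with at most $t$ elements.

\subsection{Monodicity, Positivity and XOR Restrictions}

\begin{definition}
A sentence belongs to \fotlf{} if it is \emph{monodic}, that is, each subformula
whose main operator is temporal has at most one free variable, and
\emph{positive}, that is, no atom $\few x.\,\psi$ is negated in its negation
normal form.
\end{definition}

By positivity, a $t$-model is also a $t'$-model for all $t'\ge t$.

As in~\cite{DFKL07}, some of the unary predicates are grouped into disjoint
\emph{XOR sets}. At each moment, each element satisfies exactly one predicate
from each XOR set. A \emph{colour} is an assignment of truth values to the unary
predicates that respects this rule. If the XOR sets have sizes $N_1,\dots,N_k$
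and there are $N_a$ other unary predicates, then the set $\Gamma$ of colours has
size
\[
K=N_1\cdots N_k\cdot 2^{N_a}.
\]

\subsection{Normal Form}

A \emph{problem} is a tuple $\Prob=\langle\uP,\iP,\sP,\eP\rangle$ of finite sets
of formulae, where:
\begin{enumerate}
\item $\uP$ and $\iP$ consist of non-temporal sentences, in which atoms
  $\few x.\,\psi$ with quantifier-free $\psi$ may occur positively;
\item $\sP$ consists of Boolean combinations of formulae $P(x)$, $\Next P(x)$,
  $p$ and $\Next p$;
\item $\eP$ consists of formulae $\Diamond L$, where $L$ is a literal in $x$ or
  a propositional literal.
\end{enumerate}
It stands for
$\iP\land\Box\uP\land\Box\forall x\,\sP\land\Box\forall x\,\eP$.
We assume that $\eP\ne\emptyset$, adding $\Diamond p$ for a fresh $p$ if
necessary.

To turn an \fotlf{} sentence into a problem, replace each atom $\few x.\,\psi$
by a fresh proposition $p$. Then add $\Box(p\imp\few x.\,R(x))$ and
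$\Box\forall x.\,(R(x)\equiv\psi)$, with $R$ fresh, and apply the standard
translation~\cite{DFK06} to the plain part. This introduces linearly many
symbols. Every model of the problem satisfies the sentence, and every model of
the sentence becomes a model of the problem once the new symbols are suitably
interpreted. In particular, the domain and the small sets are preserved.

\subsection{Complexity}\label{sec:complexity}

\begin{theorem}\label{th:main}
For a problem $\Prob$ with $K$ colours, exactly one of the following holds.
\begin{enumerate}
\item[(A)] There is a constant $c$ such that the domain of every model of
  $\Prob$ is a union of at most $c$ small sets. In particular, every $t$-model
  has size at most $ct$.
\item[(B)] There is a constant $d$ such that $\Prob$ has a $t$-model of size $m$
  for all sufficiently large $m$ and all $t\ge d\,m^{1-1/K}$.
\end{enumerate}
Which of them holds can be decided in space polynomial in $K$ and the length of
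$\Prob$. In case~(A), a suitable $c$ can be computed.
\end{theorem}

We prepare the proof with three lemmas. The first two concern flows, and the
third connects flows with models.

\paragraph{Move graphs.}
A \emph{move graph} is a finite directed graph in which every edge carries two
relations $W\subseteq M\subseteq\Gamma\times\Gamma$. A path $w$ of length $\ell$
determines a network with vertices $(i,\gamma)$, for $0\le i\le\ell$ and
$\gamma\in\Gamma$. There is an arc from $(i-1,\gamma)$ to $(i,\delta)$ if
$(\gamma,\delta)$ is in the relation $M$ of the $i$th edge. This arc is
\emph{narrow} if $(\gamma,\delta)$ is not in the relation $W$ of that edge. A
\emph{thread} from $a$ to $b$ is a path in the network from $(0,a)$ to
$(\ell,b)$.

A \emph{cut} for $(a,b)$ is a set of narrow arcs that meets every thread from
$a$ to $b$. Let $\lambda_w(a,b)$ be the least size of a cut, or $\infty$ if there
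is no cut. By the max-flow min-cut theorem, $\lambda_w(a,b)\ge N$ if, and only
if, there is a list of $N$ threads from $a$ to $b$ that together use each narrow
arc at most once. We need two facts:
\begin{gather}
\lambda_{ww'}(a,c)\ge\min(\lambda_w(a,b),\lambda_{w'}(b,c));\label{eq:cat}\\
\text{if $w$ is closed, }\lambda_w(a,a)\ge N,\ \lambda_w(b,b)\ge N\text{ and }
\lambda_w(a,b)\ge1,\text{ then }\lambda_{w^N}(a,b)\ge N.\label{eq:rep}
\end{gather}
The first is immediate. For the second, delete fewer than $N$ narrow arcs. Some
copy of $w$ is untouched. A thread can go from $a$ to $a$ in each earlier copy,
from $a$ to $b$ in the untouched one, and from $b$ to $b$ in each later one.

\paragraph{Types.}
The following is the flow semigroup of~\cite{GMT25}, with the end points of
paths added. A \emph{type} is a tuple $(p,M,W,q)$, where $p$ and $q$ are nodes
and $W\subseteq M\subseteq\Gamma\times\Gamma$. Types are multiplied by composing
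relations,
\[
(p,M,W,q)(q,M',W',r)=(p,MM',WW',r),
\]
and the product is a zero element if the nodes do not match.

Let $f=(p,M,W,p)$ be idempotent. If $R$ is $M$ or $W$, then $R=RR$. So, by the
pigeonhole principle,
\begin{equation}\label{eq:loop}
a\,R\,b\quad\text{iff}\quad a\,R\,c\,R\,c\,R\,b\ \text{ for some }c.
\end{equation}
Define $f^\sharp=(p,M,W^\sharp,p)$, where
\[
a\,W^\sharp\,b\quad\text{iff}\quad
a\,W\,a'\,W\,a'\,M\,b'\,W\,b'\,W\,b\ \text{ for some }a',b'.
\]
From \eqref{eq:loop} and transitivity we get $W\subseteq W^\sharp\subseteq M$
and $ff^\sharp=f^\sharp f=f^\sharp f^\sharp=f^\sharp$. Call $f$ \emph{stable} if
$f^\sharp=f$, and \emph{unstable} otherwise. Let $S$ be the least semigroup that
contains zero and the types of the edges, and is closed under $\sharp$ on
non-zero idempotents.

A path $w$ from $p$ to $q$ is \emph{$B$-bounded} by $(p,M,W,q)$ if $\lambda_w$
is $0$ outside $M$ and at most $B$ outside $W$. The next lemma is essentially
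\cite[Theorem~16]{GMT25}, with a weaker constant. We include a short proof,
which follows the method of Simon~\cite{Sim94}.

\begin{lemma}\label{lem:types}
Let $B=(2K^3)^{9|S|(|S|+1)}$. Every non-empty path is $B$-bounded by a type in
$S$.
\end{lemma}

\begin{proof}
Suppose that consecutive paths $w_1,\dots,w_r$ are $\beta$-bounded by
$f_1,\dots,f_r$, and that either $r=2$ or all the $f_i$ equal one stable
idempotent. We claim that $w_1\cdots w_r$ is $2K^3\beta$-bounded by
$f_1\cdots f_r$. The condition on $M$ is clear. In each of the first $K$ and the
last $K$ paths $w_i$, delete a least cut for every pair outside the relation $W$
of $f_i$. This deletes at most $2K^3\beta$ arcs. Let a surviving thread have
colours $c_0,\dots,c_r$ at the boundaries of the $w_i$. If $r\le 2K$, then each
$(c_{i-1},c_i)$ is in the relation $W$ of $f_i$, so $(c_0,c_r)$ is in that of
the product. Otherwise some colour $a'$ occurs twice among $c_0,\dots,c_K$, and
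some $b'$ occurs twice among $c_{r-K},\dots,c_r$. These witness
$(c_0,c_r)\in W^\sharp=W$. This proves the claim.

Now consider a path divided into blocks, each labelled with a type in $S$ that
$\beta$-bounds it. A \emph{factor} is a non-empty sequence of consecutive
blocks, and its \emph{value} is the product of their labels. By the
factorisation forest theorem~\cite{Sim90}, each factor has a factorisation tree
of height at most $9|S|$, in which every inner node either has two children or
has children that all share one idempotent value. The claim therefore gives:
\begin{quote}
$(*)$ If no proper factor of a factor has an unstable idempotent value, then
that factor is $(2K^3)^{9|S|}\beta$-bounded by its value.
\end{quote}

Write $g\le_J f$ if $g=xfy$ for some $x,y\in S\cup\{1\}$. If $f$ is unstable,
then $f^\sharp<_J f$. Indeed, $f^\sharp=ff^\sharp$. If also $f\le_J f^\sharp$,
then $f=f^\sharp z$ for some $z$, by a standard property of finite semigroups.
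This would give $f^\sharp=f^\sharp f=f^\sharp f^\sharp z=f$. List the
equivalence classes of $\le_J$ as $J_1,J_2,\dots$, with higher classes first.

Start with single edges as blocks; each is $1$-bounded by its own type. We merge
blocks in rounds, so that after round $k$ no factor has an unstable idempotent
value in $J_1\cup\dots\cup J_k$. In round $k$, consider the factors that are
minimal among those with an unstable idempotent value in $J_k$, and choose a
maximal disjoint family of them. The proper factors of a chosen factor have
values in $J_1\cup\dots\cup J_k$, so $(*)$ applies to it. Merge each chosen
factor, of value $f$ say, into one block labelled $f^\sharp$. This label bounds
the block because $W\subseteq W^\sharp$.

A factor that contains a new block has its value in a class after $J_k$. A
factor that contains none has no unstable idempotent value in $J_k$, by
maximality of the family, or in an earlier class, by the previous rounds. So the
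invariant is maintained. After at most $|S|$ rounds, $(*)$ applies to the whole
path.
\end{proof}

\paragraph{Tokens.}
We next describe large flows by finite transition systems, one for each
\emph{level} $j=K,K-1,\dots,1$. A configuration of level $j$ is a triple
$(p;\bar x;\bar z)$. Here $p$ is a node, $\bar x\in\Gamma^j$ gives the colours
of $j$ \emph{heavy} tokens, and $\bar z\in\Gamma^{j-1}$ gives those of $j-1$
\emph{light} tokens. There are two kinds of transition.
\begin{itemize}
\item \emph{Step.} Follow an edge from $p$. Each heavy token moves according to
  the relation $W$ of the edge, and each light token according to its relation
  $M$.
\item \emph{Jump}, available if $j<K$. Replace one $x_i$ by a colour $b$,
  provided that, at level $j+1$,
  \[
  (p;\ \bar x,b;\ \bar z,b)\quad\text{is reachable from}\quad
  (p;\ \bar x,b;\ \bar z,x_i).
  \]
\end{itemize}
A heavy token stands for many processes and a light token for one. A jump is
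justified by a loop that sustains many processes at both $x_i$ and $b$, while
one process crosses from $x_i$ to $b$.

\begin{lemma}\label{lem:tokens}
Let $p,q$ be nodes, let $a,b$ be colours, and let $B$ be as in
Lemma~\ref{lem:types}. The following are equivalent.
\begin{enumerate}
\item[(i)] $\lambda_w(a,b)>B$ for some path $w$ from $p$ to $q$.
\item[(ii)] At level $1$, $(q;b)$ is reachable from $(p;a)$.
\item[(iii)] For every $N\ge1$ there is a path $w$ from $p$ to $q$, of length
  $O(N^{K-1})$, with $\lambda_w(a,b)\ge N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (iii) implies (i).

\smallskip\noindent
\emph{(ii) implies (iii).} Suppose that $(q;\bar y;\bar z')$ is reachable from
$(p;\bar x;\bar z)$ at level $j$. We show, by downward induction on $j$, that
for every $N$ there is a path $w$ from $p$ to $q$, of length $O(N^{K-j})$, with
$\lambda_w(x_i,y_i)\ge N$ and $\lambda_w(z_i,z_i')\ge1$ for all $i$. By
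\eqref{eq:cat} it suffices to treat one transition. For a step, take its edge.
For a jump, take $w^N$, where $w$ is the closed path given by the induction
hypothesis at level $j+1$. Then \eqref{eq:rep} applies to the token that jumps,
and \eqref{eq:cat} to the others.

\smallskip\noindent
\emph{(i) implies (ii).} Call a list of pairs $(x_1,y_1),\dots,(x_j,y_j)$ from a
relation $W$ \emph{separated} in $W$ if there are no $i\ne k$ with both
$x_i\,W\,y_k$ and $x_k\,W\,y_i$. In a separated list the $x_i$ are distinct, so
$j\le K$. We prove the following.
\begin{quote}
\emph{Claim.} Let $(p,M,W,q)\in S$, let $(x_1,y_1),\dots,(x_j,y_j)$ be separated
in $W$, and let $z_i\,M\,z_i'$ for $1\le i<j$. Then $(q;\bar y;\bar z')$ is
reachable from $(p;\bar x;\bar z)$ at level $j$.
\end{quote}
This suffices. If the path in (i) is empty, then $p=q$ and $a=b$. Otherwise
Lemma~\ref{lem:types} gives a type $(p,M,W,q)\in S$ with $a\,W\,b$, and a list
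of one pair is always separated.

We argue by induction on the generation of $S$, for all $j$ at once. The type of
an edge needs one step. For a product, with $W=W_1W_2$, choose intermediate
colours for all tokens, say $x_i\,W_1\,u_i\,W_2\,y_i$ for the heavy ones. If
$x_i\,W_1\,u_k$ and $x_k\,W_1\,u_i$, then $x_i\,W\,y_k$ and $x_k\,W\,y_i$. So the
pairs $(x_i,u_i)$ are separated in $W_1$. Likewise the pairs $(u_i,y_i)$ are
separated in $W_2$, and we apply the induction hypothesis twice.

It remains to treat $f^\sharp$, where the Claim holds for the idempotent
$f=(p,M,W,p)$. The pairs $(x_i,y_i)$ are now separated in $W^\sharp$. Using the
definition of $W^\sharp$ and \eqref{eq:loop}, choose colours with
\[
x_i\,W\,a_i\,W\,a_i\,M\,b_i\,W\,b_i\,W\,y_i
\qquad\text{and}\qquad z_i\,M\,c_i\,M\,c_i\,M\,z_i'.
\]
Whenever $a_i\,W\,b_i$, we can and do take $b_i=a_i$. Since $a_i\,M\,b_k$ implies
$x_i\,W^\sharp\,y_k$, separation gives
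\begin{equation}\label{eq:sep}
\text{there are no $i\ne k$ with both $a_i\,M\,b_k$ and $a_k\,M\,b_i$.}
\end{equation}
Each of $x_i\,W\,a_k$ and $b_i\,W\,y_k$ also implies $x_i\,W^\sharp\,y_k$. Hence
the pairs $(x_i,a_i)$ are separated in $W$, and so are the pairs $(b_i,y_i)$.
The Claim for $f$ thus leads from $(p;\bar x;\bar z)$ to $(p;\bar a;\bar c)$,
and from $(p;\bar b;\bar c)$ to $(p;\bar y;\bar z')$.

We go from $\bar a$ to $\bar b$ by one jump for each $i$ with $a_i\ne b_i$. Let
$\bar u$ be the current position of the heavy tokens, so that
$u_k\in\{a_k,b_k\}$ for all $k$, and $u_i=a_i$. We check that the $j+1$ pairs
\[
(u_1,u_1),\dots,(u_j,u_j),(b_i,b_i)
\]
are separated in $W$. The pairs $(a_i,a_i)$ and $(b_i,b_i)$ do not violate
separation, because $(a_i,b_i)\notin W$. Any other two entries are $(u,u)$ and
$(u',u')$, with $u\in\{a_k,b_k\}$, $u'\in\{a_h,b_h\}$ and $k\ne h$. If
$u\,W\,u'\,W\,u$, then $a_k\,M\,u\,M\,u'\,M\,b_h$ and
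$a_h\,M\,u'\,M\,u\,M\,b_k$, contrary to \eqref{eq:sep}.

So the list is separated, and in particular $j+1\le K$. Apply the Claim for $f$
to this list, with the light pairs $(c_1,c_1),\dots,(c_{j-1},c_{j-1})$ and
$(a_i,b_i)$. Its conclusion is exactly the condition for the jump.
\end{proof}

\paragraph{The behaviour graph.}
We adapt the behaviour graph of~\cite{DFK06,DFKL07}. A \emph{scheme} is a triple
$\langle\pi,C,F\rangle$, where $\pi$ is a valuation of the propositions,
$\emptyset\ne C\subseteq\Gamma$ and $F\subseteq C$. Formulae of $\uP$ and $\iP$
are evaluated in a scheme by using $\pi$, letting the quantifiers range over
$C$, and reading $\few x.\,\psi$ as `every colour in $C$ that satisfies $\psi$
is in $F$'. As there is no equality, $\forall$ and $\exists$ behave in the scheme
as in any structure whose inhabited colours are exactly $C$.

The nodes of the move graph $H$ are the schemes that satisfy $\uP$. A node is
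\emph{initial} if it also satisfies $\iP$. Given nodes $\langle\pi,C,F\rangle$
and $\langle\pi',C',F'\rangle$, let $M$ be the set of pairs in $C\times C'$ that
satisfy $\sP$ under $\pi$ and $\pi'$. There is an edge between the nodes if $M$
has domain $C$ and range $C'$. It carries $M$ and
$W=\{(\gamma,\delta)\in M\mid\gamma\notin F\}$. In the network of a path of $H$
we keep only the vertices $(i,\gamma)$ with $\gamma$ in the set $C$ of the $i$th
node.

A non-empty closed path at a node $s=\langle\pi,C,F\rangle$ is \emph{fair} if
\begin{enumerate}
\item[(F1)] for each $\gamma\in C$ there is a thread $\theta_\gamma$ from
  $\gamma$ to $\gamma$ on which every literal of $\eP$ holds somewhere, and
\item[(F2)] every vertex of its network lies on a thread from $\gamma$ to
  $\gamma$, for some $\gamma\in C$.
\end{enumerate}
A \emph{lasso} is a pair $(u,v)$, where $u$ is a path from an initial node to
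some node $s$, and $v$ is a fair closed path at $s$. Its \emph{capacity} is the
maximum of $\min(\lambda_u(a,b),\lambda_v(b,b))$ over all colours $a$ and $b$.

\begin{lemma}\label{lem:lasso}
Let $N\ge1$.
\begin{enumerate}
\item If every lasso has capacity at most $N$, then the domain of every model of
  $\Prob$ is a union of at most $K^2N$ small sets.
\item Let $(u,v)$ be a lasso of capacity at least $N$, and let
  $L=2K(|u|+|v|)$. For every $m\ge L$, $\Prob$ has a $t$-model of size $m$ with
  $t=K(L+(K+1)\lceil m/N\rceil)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix the domain and the small sets of a model. Then $\Prob$ becomes a
propositional temporal formula over the ground atoms. It is satisfiable, so it
has an ultimately periodic model~\cite{SC85}. At each moment of this model, let
$C$ be the set of inhabited colours, and let $F$ consist of those whose
inhabitants form a small set. If $\few x.\,\psi$ holds in the model, then it
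holds in this scheme, because subsets of small sets are small. By positivity the
schemes are nodes of $H$, and the first is initial.

The prefix and the period give paths $u$ and $v$. The colours of any element
form a thread of $u$, from $a$ to $b$ say, followed by a thread of $v$ from $b$
to $b$ on which every literal of $\eP$ holds somewhere. Hence $v$ is fair. For
each pair $(a,b)$, choose a cut of size at most $N$, either for $(a,b)$ in $u$
or for $(b,b)$ in $v$. Every element uses one of these at most $K^2N$ narrow
arcs. The elements that use a given narrow arc share a colour in $F$ at that
moment, so they form a small set.

(2) We first introduce at most $L$ elements, called \emph{witnesses}, that keep
all the colours of each scheme inhabited. By the definition of the edges, every
vertex of $u$ lies on a thread of $u$.
\begin{itemize}
\item For each vertex $(i,\delta)$ of $u$ with $i<|u|$, one witness follows a
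  thread through it, ending in $\gamma$ say, and then repeats $\theta_\gamma$
  for ever.
\item For each vertex $(i,\delta)$ of $v$ with $i<|v|$, take a thread $\theta$
  through it from some $\gamma$ to $\gamma$. Two witnesses follow a thread of
  $u$ to $\gamma$, and then alternate between $\theta$ and $\theta_\gamma$ in
  opposite phases.
\end{itemize}

Next choose $a$ and $b$ that attain the capacity. Take $N$ threads of $u$ from
$a$ to $b$, and $N$ threads of $v$ from $b$ to $b$, such that each list uses
every narrow arc at most once. Number each list from $0$ to $N-1$, and append
$\theta_b$ to the second as number $N$. Add further elements, numbered
$0,1,2,\dots$, until there are $m$ in all. Element $k$ follows thread
$k\bmod N$ in $u$, and thread $(k+r)\bmod(N+1)$ in the $r$th copy of $v$.

All elements obey $\sP$. Each follows some $\theta_\gamma$ infinitely often, and
so satisfies $\eP$. At every moment the inhabited colours are exactly those of
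the current scheme. A colour in $F$ has at most $K$ outgoing arcs, all narrow,
so it lies on at most $K+1$ of the numbered threads. It therefore has at most
$L+(K+1)\lceil m/N\rceil$ inhabitants. Hence every atom $\few x.\,\psi$ that
holds in the scheme holds in the structure, for the stated $t$. By positivity,
$\uP$ and $\iP$ are satisfied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The two cases clearly exclude each other.

We first express fairness by a move graph $H_s$, for each node
$s=\langle\pi,C,F\rangle$ of $H$. A node of $H_s$ consists of a node
$\langle\pi',C',F'\rangle$ of $H$, a relation $R\subseteq C\times C'$ with range
$C'$, and maps $\theta\colon C\to C'$ and $Z\colon C\to2^{\eP}$. An edge from a
node with $(R,\theta,Z)$ to one with $(R',\theta',Z')$ is an edge of $H$, with
the same relations $M$ and $W$, such that:
\begin{itemize}
\item each $(\gamma,\delta)\in R$ has some $(\gamma,\delta')\in R'$ with
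  $\delta\,M\,\delta'$, and each $(\gamma,\delta')\in R'$ has some such
  $(\gamma,\delta)\in R$;
\item for each $\gamma\in C$ we have $\theta(\gamma)\,M\,\theta'(\gamma)$, and
  $Z'(\gamma)$ is $Z(\gamma)$ together with the eventualities whose literal
  holds of $\theta'(\gamma)$ in the new scheme.
\end{itemize}
Let $\mathit{in}_s$ and $\mathit{out}_s$ be the two nodes over $s$ in which $R$
and $\theta$ are the identity, and $Z$ is constantly $\emptyset$ and constantly
$\eP$ respectively. A path from $\mathit{in}_s$ to $\mathit{out}_s$ projects to a
fair path, since $\theta$ and $Z$ witness (F1) and $R$ witnesses (F2).
Conversely, every fair path at $s$ is such a projection: let $\theta$ follow the
threads $\theta_\gamma$, and at position $i$ put $(\gamma,\delta)$ in $R$ if
$(i,\delta)$ lies on a thread from $\gamma$ to $\gamma$.

Consider the following condition.
\begin{quote}
$(\dagger)$ There are an initial node $s_0$, a node $s$ and colours $a,b$ such
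that, at level $1$, $(s;b)$ is reachable from $(s_0;a)$ in $H$, and
$(\mathit{out}_s;b)$ is reachable from $(\mathit{in}_s;b)$ in $H_s$.
\end{quote}
Suppose that $(\dagger)$ fails. Let $B$ be the largest of the constants that
Lemma~\ref{lem:types} gives for $H$ and the graphs $H_s$. By
Lemma~\ref{lem:tokens}, every lasso has capacity at most $B$. By
Lemma~\ref{lem:lasso}(1), case~(A) holds with the computable constant $c=K^2B$.

Suppose that $(\dagger)$ holds. By Lemma~\ref{lem:tokens}, for every $N$ there is
a lasso of capacity at least $N$ and length $O(N^{K-1})$. Take
$N=\lceil m^{1/K}\rceil$. Then $L$ and $\lceil m/N\rceil$ are both
$O(m^{1-1/K})$, and $L\le m$ for large $m$. By Lemma~\ref{lem:lasso}(2),
case~(B) holds.

Finally, nodes of $H$ and $H_s$ have descriptions of length polynomial in $K$
and $|\Prob|$, and nodes and edges can be recognised in polynomial space. We
check $(\dagger)$ by guessing transitions one at a time, and justify each jump
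by a recursive call at the next level. The recursion has depth at most $K$, and
each call stores a current and a target configuration. This takes
non-deterministic polynomial space, and Savitch's theorem completes the proof.
\end{proof}

\begin{corollary}
Deciding whether the $t$-models of an \fotlf{} sentence have size $O(t)$ is
$\mathsf{EXPSPACE}$-complete. For problems with a bounded number of XOR sets and
of other unary predicates, it is $\mathsf{PSPACE}$-complete.
\end{corollary}

\begin{proof}
In the first case $K$ is at most exponential in the input, and in the second it
is polynomial. For the lower bounds, note that elements of a model of a plain
sentence can be duplicated. So its $t$-models have size $O(t)$ exactly when it
has no finite model. Finite satisfiability is $\mathsf{EXPSPACE}$-hard for plain
monodic sentences~\cite{HKKWZ03}, and $\mathsf{PSPACE}$-hard for propositional
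ones~\cite{SC85}.
\end{proof}

\subsection{Limits}\label{sec:limits}

We describe problems by \emph{box programs}. Such a program has a finite
non-deterministic control, held in propositions, and one XOR set, whose members
we call boxes. All elements start in one box. An instruction moves all the
elements of one box to another, or moves an arbitrary subset of them, or asserts
a sentence of the kind allowed in $\uP$. Other elements stay where they are. All
this is directly expressed by $\iP$, $\uP$ and $\sP$. An eventuality requires
the control to reach a final location, where nothing changes. Models then
correspond to terminating executions.

\begin{theorem}\label{th:sharp}
For every $K\ge4$ there is a problem with $K$ colours such that the least $t$
for which it has a $t$-model of size $m$ is $\Theta(m^{1-1/(K-2)})$.
\end{theorem}

\begin{proof}
Let $h=K-3$. The boxes are $A$, $\bx{Door}$, $\bx{Fuel}$ and $B_1,\dots,B_h$,
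and all elements start in $A$. The program moves a subset of $A$ to
$\bx{Fuel}$, asserts that $\bx{Fuel}$ is small, and calls $T_h$. For
$1\le j\le h$, the procedure $T_j$ repeats the following while $A$ is inhabited.
\begin{enumerate}
\item Move a subset of $A$ to $\bx{Door}$, assert that $\bx{Door}$ is small, and
  empty it into $B_j$.
\item Move a subset of $\bx{Fuel}$ to $\bx{Door}$, assert that $\bx{Door}$ is
  inhabited, and empty it into $B_h$.
\item If $j>1$, call $T_{j-1}$, and then empty $B_{j-1}$ into $A$.
\end{enumerate}
The recursion has bounded depth, so the control is finite. Step~3 leaves $A$ as
it found it.

Suppose that $T_j$ is called with at least $kt$ elements in $A$. It makes at
least $k$ iterations, and in the $i$th it reaches step~3 with at least $(k-i)t$
elements in $A$. Since $\sum_{i=1}^k\binom{k-i}{j-1}=\binom kj$, induction on $j$
shows that the call makes at least $\binom kj$ iterations in all, counting nested
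calls. Each iteration uses up an element of $\bx{Fuel}$. So a $t$-model of size
$m\ge t$ satisfies $t\ge\binom{\lfloor m/t\rfloor-1}{h}$, which gives
$t=\Omega(m^{h/(h+1)})$.

Conversely, put $t$ elements in $\bx{Fuel}$, move as many elements as possible in
step~1, and move one in step~2. There are then at most $h\lceil m/t\rceil^h$
iterations. This is at most $t$ when $t$ is a sufficiently large multiple of
$m^{h/(h+1)}$.
\end{proof}

\begin{theorem}\label{th:undec}
The following questions are undecidable.
\begin{enumerate}
\item For any fixed integer $c\ge2$: given a problem, does every $t$-model, for
  every $t$, have size at most $ct$?
\item Given a problem in which $\few$may also occur negatively, is there a $c$
  such that every $t$-model, for every $t$, has size at most $ct$?
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from the halting problem for two-counter machines~\cite{Min67}, in
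which a decrement only follows a test that found the counter non-zero. Suppose
first that a box program may assert $|X|<|Y|$, where $X$ and $Y$ are unions of
boxes other than the starting box $\bx{Res}$.

The program moves subsets of $\bx{Res}$ to boxes $\bx{Unit}$, $\bx{Tol}$ and
$\bx{Budget}$, and asserts $|\bx{Budget}|<|\bx{Unit}|$. Let $l=|\bx{Unit}|$ and
$g=|\bx{Tol}|$; these never change. To \emph{take a chunk} from a box, the
program moves a subset of it to an empty box $\bx{Ch}$, and asserts
\[
|\bx{Unit}|<|\bx{Ch}|<|\bx{Unit}\cup\bx{Tol}|.
\]
It then moves a subset of $\bx{Budget}$ to an empty box $\bx{Fee}$, asserts
$|\bx{Tol}|<|\bx{Fee}|$, and empties $\bx{Fee}$ into $\bx{Res}$. So every chunk
has size strictly between $l$ and $l+g$. Moreover, if $T$ chunks have been taken,
then $Tg<l$.

Each counter has a box $C$, which first receives one chunk from $\bx{Res}$. An
increment moves two chunks from $\bx{Res}$ to $C$, and a decrement moves two
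chunks back. For a zero test, the program takes a chunk from $\bx{Res}$. It
asserts either $|C|<|\bx{Unit}\cup\bx{Ch}|$, meaning zero, or the opposite strict
inequality, meaning non-zero, and then returns the chunk. Suppose that this is
the $T$th chunk and that the counter has value $j$. Then $|C|$ differs from
$(2j+1)l$ by at most $(T-1)g$, which is less than $l-g$. So $|C|<2l$ if $j=0$,
and $|C|>2l+g$ if $j>0$. Only the correct assertion can succeed.

Thus the machine halts if the program terminates. Conversely, suppose that the
machine halts and that its simulation needs $T$ chunks. If $\bx{Res}$ is large
enough, then the program terminates with $g=2$, $l=3T+1$, a budget of $3T$,
chunks of size $l+1$ and fees of size $3$.

To implement $|X|<|Y|$, move a subset of $\bx{Res}$ to an empty box $Z$, assert
that $Z\cup X$ is small and that $Z\cup Y$ is \emph{large}, and empty $Z$ into
$\bx{Res}$. For (2), `large' means not small. For (1), it means that the
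complement is covered by $c-1$ fresh non-XOR predicates, each of which is small.
A large set has more than $t$ elements in every $t$-model for (2), and in every
$t$-model of size above $ct$ for (1). In such models the comparisons are correct,
so the machine halts.

Conversely, if the machine halts, fix a terminating execution. Let $t$ bound the
number of elements that are outside $\bx{Res}$ at any moment of it. Take a domain
of size $ct+1$ for (1), and of any size above $2t$ for (2). Every comparison can
then be implemented with $|Z|=t-|X|$. So both questions have the answer `no'
exactly when the machine halts.
\end{proof}

\section{Infinite-State Systems}\label{sec:systems}

We now apply Theorem~\ref{th:main} to protocols. As in~\cite{DFKL07}, any group
of processes may act at a given moment. As in threshold
automata~\cite{SKWZ19,KLSW20}, we represent only the correct processes, and the
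faulty ones appear through their effect on message counts.

\subsection{Process Model}

\begin{definition}[Protocol]
A protocol is a tuple $\mathcal P=\langle Q,I,\Sigma,\mu,\tau\rangle$, where
\begin{itemize}
\item $Q$ is a finite set of states, of which those in $I$ are initial;
\item $\Sigma$ is a finite set of messages, and $\mu(q)\subseteq\Sigma$ is the
  set broadcast in state $q$;
\item $\tau$ is a set of rules $\langle q,g,q'\rangle$, where the \emph{guard}
  $g$ assigns to each message a subset of
  $\{\mathit{low},\mathit{mid},\mathit{high}\}$.
\end{itemize}
\end{definition}

A count $r$ is \emph{low} if $r\le t$, \emph{high} if $r\ge n-t$, and \emph{mid}
otherwise. So guards can test `at least $t+1$' and `at least $n-t$', both
positively and negatively. These are, for example, the guards of the
Srikanth--Toueg broadcast as presented in~\cite{KLSW20}. The rules may form
arbitrary cycles, and a process need not reveal its state.

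\begin{definition}[Global Machine]
Let $t\ge1$, $n>3t$ and $0\le f\le t$. An \emph{$(n,t,f)$-run} assigns to each of
$n-f$ correct processes, at each moment, a state and a \emph{mode}, which is
\emph{idle}, \emph{late} or \emph{timely}. All processes start in $I$. Let
$x_\sigma$ be the number of correct processes whose current state broadcasts
$\sigma$.
\begin{itemize}
\item An idle process keeps its state.
\item Any other process receives, for each $\sigma$, an integer count
  $0\le r_\sigma\le x_\sigma+f$, with $r_\sigma\ge x_\sigma$ if the process is
  timely. It then follows a rule from its state whose guard admits all these
  counts.
\end{itemize}
\end{definition}

Counts are chosen independently for each receiver, message and moment. So a
faulty process may send several messages at once, and different ones to
different receivers.

A run is a temporal structure whose domain is the set of correct processes, and
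whose small sets have at most $t$ elements. Its predicates are $\mathit{Idle}$,
$\mathit{Late}$, $\mathit{Timely}$ and $\Says_\sigma$, where $\Says_\sigma(x)$
means that $x$ is broadcasting $\sigma$. A \emph{correctness condition} is a
sentence $\chi$ over these predicates such that $\lnot\chi$ is in \fotlf. Every
plain monodic sentence qualifies. Messages that no guard inspects allow $\chi$ to
refer to any set of states.

\begin{definition}[Resilience]
For $c\ge3$, the pair $(\mathcal P,\chi)$ is \emph{$c$-resilient} if every
$(n,t,f)$-run with $n>ct$ satisfies $\chi$. It is \emph{linearly resilient} if it
is $c$-resilient for some $c$.
\end{definition}

\paragraph{Example: Repeated Voting.}
Each process broadcasts a vote, $0$ or $1$, and may always keep its state. It may
\emph{confirm} a value whose count is high. It may also time out and change its
vote if both counts are low. Let $\chi$ say that, provided
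$\Box\,\few x.\,\lnot\mathit{Timely}(x)$ holds, at most one value is ever
confirmed.

A value can be confirmed only if at most $t$ correct processes oppose it. So,
without time-outs, the pair is $3$-resilient. With time-outs it is not linearly
resilient: even for $t=1$, one late process at each moment can turn a unanimous
$0$ into a unanimous $1$. A timely process never times out, so every such error
needs at least $n/t-3$ steps. No search of bounded depth finds the error for all
ratios $n/t$.

\subsection{Temporal Translation}

The problem $T_{\mathcal P}$ has two XOR sets, $\{P_q\mid q\in Q\}$ and the three
modes, and hence $3|Q|$ colours. In it, $\Says_\sigma(x)$ abbreviates the
disjunction of the $P_q(x)$ with $\sigma\in\mu(q)$. The following table says when
each kind of count can be received for $\sigma$.
\[
\begin{array}{l|l|l}
 & \text{late} & \text{timely}\\ \hline
\mathit{low} & \mathbf{true} & \few x.\,\Says_\sigma(x)\\
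\mathit{mid} & \exists x.\,\Says_\sigma(x) &
  \exists x.\,\Says_\sigma(x)\ \land\ \exists x.\,\lnot\Says_\sigma(x)\\
\mathit{high} & \few x.\,\lnot\Says_\sigma(x) & \few x.\,\lnot\Says_\sigma(x)
\end{array}
\]
All occurrences of $\few$in the table are positive, although guards may be
negated. This is because the faulty processes can raise a single correct message
to a count of $t+1$.

For each rule $\rho=\langle q,g,q'\rangle$ and each
$\nu\in\{\mathit{Late},\mathit{Timely}\}$, introduce a proposition
$e_{\rho,\nu}$. Then $T_{\mathcal P}$ consists of:
\begin{enumerate}
\item[I.] the initial formula $\forall x.\bigvee_{q\in I}P_q(x)$;
\item[II.] the universal formulae
  $e_{\rho,\nu}\imp\bigwedge_\sigma\bigvee_{k\in g(\sigma)}\phi_{\sigma,k,\nu}$,
  where $\phi_{\sigma,k,\nu}$ is the entry in row $k$ and column $\nu$;
\item[III.] the step formulae $P_q(x)\land\mathit{Idle}(x)\imp\Next P_q(x)$ and
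  \[
  P_q(x)\land\nu(x)\imp\bigvee_{\rho=\langle q,g,q'\rangle\in\tau}
  (e_{\rho,\nu}\land\Next P_{q'}(x)).
  \]
\end{enumerate}

\begin{proposition}\label{prop:trans}
Up to the values of the auxiliary propositions, every $(n,t,f)$-run is a
$t$-model of $T_{\mathcal P}$ of size $n-f$, and every $t$-model of
$T_{\mathcal P}$ of size $m>2t$ is an $(m+t,t,t)$-run.
\end{proposition}

\begin{proof}
It suffices to check the table. Write $x=x_\sigma$ and $r=r_\sigma$, and consider
a run with $m=n-f$. A high count gives $x+f\ge n-t$, that is, $m-x\le t$. A mid
count gives $x\ge t+1-f\ge1$ and, for a timely process, $x\le n-t-1<m$. A low
count at a timely process gives $x\le t$.

Conversely, let $f=t$ and $n=m+t$, so that $n-t=m$, and suppose that an entry of
the table holds. For a high count take $r=x+t$. For a low count take $r=0$ if the
process is late, and $r=x$ if it is timely. For a mid count take $r=t+1$ if the
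process is late, and $r=\max(x,t+1)$ if it is timely. In the mid case
$r\le x+t$ because $x\ge1$, and $r<m$ because $t+1\le 2t<m$ and, for a timely
process, $x<m$.
\end{proof}

There is also a translation in the other direction.

\begin{proposition}\label{prop:back}
From a problem $\Prob$ one can compute a protocol and a plain correctness
condition $\chi$ with the following properties. If some $(n,t,f)$-run violates
$\chi$, then $\Prob$ has a $t$-model of size $n-f$. If $\Prob$ has a $t$-model of
size $m>2t$, then some $(m+t,t,t)$-run violates $\chi$.
\end{proposition}

\begin{proof}
Use one message for each predicate and each proposition of $\Prob$, and two
messages $\sigma_\psi$ and $\mathit{ack}_\psi$ for each atom $\few x.\,\psi$. The
states are all sets of messages; each is initial and broadcasts its members. A
process may move between any two states, except that entering a state containing
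$\mathit{ack}_\psi$ needs a low count for $\sigma_\psi$.

Let $\lnot\chi$ say that, at every moment, all processes are timely, they agree
on the messages for propositions, and $\sigma_\psi$ is broadcast by exactly those
that satisfy $\psi$. Let it also say that $\Prob$ holds, with its symbols read
from the messages, and with each $\few x.\,\psi$ replaced by
$\Next\exists x.\,\Says_{\mathit{ack}_\psi}(x)$.

In a violating run this replacement implies $\few x.\,\psi$, so positivity gives
the first property. For the second, let the faulty processes be silent, and let
the correct ones broadcast $\mathit{ack}_\psi$ just after each moment at which
$\few x.\,\psi$ holds.
\end{proof}

\subsection{Variations of the model}

\paragraph{Timing.}
Assumptions about timing are premises of $\chi$. Synchrony is
$\Box\forall x.\,\mathit{Timely}(x)$, and eventual synchrony is
$\Diamond\Box\forall x.\,\mathit{Timely}(x)$. For arbitrary delays with
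guaranteed delivery, let a process go on broadcasting each message that it has
sent, and assume $\forall x.\,\Box\Diamond\mathit{Timely}(x)$.

\paragraph{Predicates of higher arity.}
Suppose that $\uP$ and $\iP$ may contain predicates of any arity outside the
atoms $\few x.\,\psi$, still without equality. Every positive monodic sentence
over such predicates has a normal form of this kind. Let a scheme be a node if
some finite structure with exactly its colours satisfies $\uP$, with $\few$read
as before, and define initial nodes in the same way. Elements of such a
structure can be duplicated. So there is an $r$ such that any population with
exactly the colours of a node, and at least $r$ elements of each, carries a
suitable interpretation of the new predicates. Using $r$ copies of each witness
in Lemma~\ref{lem:lasso}, we obtain the same dichotomy between (A) and (B). It is
decidable whenever nodes and initial nodes can be recognised, for instance in the
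two-variable fragment~\cite{Mor75}.

\paragraph{The guard $2t+1$.}
If guards may also test $r_\sigma\ge2t+1$, then linear resilience is undecidable.
Such a count implies $x_\sigma>t$, and when $f=t$ it can be received whenever
$x_\sigma>t$. So Proposition~\ref{prop:back} extends to negated atoms
$\lnot\few x.\,\psi$. We give each of them its own pair of messages, guard the
acknowledgement by $2t+1$, and let the faulty processes always send the counted
message. Theorem~\ref{th:undec}(2) then applies.

\subsection{Verification}

\begin{theorem}\label{th:protocols}
Let $\mathcal P$ range over protocols, with guards $t+1$ and $n-t$, and let
$\chi$ range over correctness conditions.
\begin{enumerate}
\item Linear resilience of $(\mathcal P,\chi)$ is decidable in space polynomial
  in $|\mathcal P|$ and $2^{|\chi|}$. When it holds, a suitable $c$ can be
  computed. The problem is $\mathsf{PSPACE}$-hard for a fixed $\chi$.
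\item If $(\mathcal P,\chi)$ is not linearly resilient, then for every
  sufficiently large $n$ some $(n,t,t)$-run with $t=O(n^{1-1/K})$ violates
  $\chi$, where $K=|Q|\cdot2^{O(|\chi|)}$.
\item For every $k\ge2$ there is a pair for which the least $t$ admitting a
  violation with $n$ processes is $\Theta(n^{1-1/k})$.
\item For every fixed integer $c\ge3$, $c$-resilience is undecidable.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $T_{\mathcal P}\land\lnot\chi$ into normal form. Only $\lnot\chi$ needs new
unary predicates, so the result has $K=|Q|\cdot2^{O(|\chi|)}$ colours. A run with
$n>ct$ has more than $(c-1)t$ correct processes. Hence, by
Proposition~\ref{prop:trans}, the pair is $c$-resilient exactly when every
$t$-model of this problem has size at most $(c-1)t$. So linear resilience is
case~(A) of Theorem~\ref{th:main}, which gives the algorithm in (1). In
case~(B), take $t=\lceil d\,n^{1-1/K}\rceil$ and $m=n-t$ to obtain (2). Parts
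(3) and (4) follow from Theorems~\ref{th:sharp} and~\ref{th:undec}(1) by
Proposition~\ref{prop:back}.

For hardness, we reduce from the emptiness of an intersection of deterministic
finite automata over $\{0,1\}$~\cite{Koz77}. Each process starts by broadcasting
the name of one automaton, and the letter $0$. It can proceed only if no name has
a low count, which ensures that every automaton has a correct representative. It
then simulates its automaton, guessing and broadcasting each letter, and
broadcasts $\mathit{acc}$ in accepting states. Let $\chi$ say that, if no process
is ever idle and all always broadcast the same letter, then they never all
broadcast $\mathit{acc}$. If the intersection is empty, then no run violates
$\chi$. Otherwise some $(n,1,1)$-run violates it for every large $n$.
\end{proof}

\section{Concluding Remarks}

For protocols with guards $t+1$ and $n-t$, no algorithm can confirm a proposed
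bound such as $n>3t$ in all cases. Yet one can decide whether any linear bound
holds, for every monadic, monodic correctness condition and with no restriction
on cycles. There is also a gap. Such a protocol may fail first at
$t=\Theta(\sqrt n)$, but it cannot fail first at $t=\Theta(n/\log n)$.

\subsection{Related Work}

The logic \fotlx, the use of the number of colours as a parameter, and the shape
of our process model come from~\cite{DFKL07}. Monodic satisfiability over finite
domains, without counting, was shown decidable in~\cite{HWZ00}.

The undecidability results of~\cite{SKWZ19,BGR26,EJ26} concern correctness under
a given condition on the parameters, for models with more general guards.
Decision procedures are known when message counts can only
increase~\cite{KLSW20,BEL20}, when the number of synchronous steps is
bounded~\cite{EJ26}, and for a dedicated language of consensus
algorithms~\cite{MSB17}. These allow thresholds that we do not. We know of no
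earlier procedure that decides the existence of a linear bound for protocols with
unrestricted control.

The sequential flow problem was introduced and shown decidable in~\cite{CFO20}.
It was placed in $\mathsf{PSPACE}$, also under regular constraints,
in~\cite{GMT25}, to which the semigroup $S$ and the operation $\sharp$ are due.
Bounding the nesting of $\sharp$ in order to obtain polynomial space is an idea
of Kirsten~\cite{Kir05}. In~\cite{GMT25} the bound is $2K^4$, and it applies to
all elements of the semigroup. Lemma~\ref{lem:tokens} gives $K-1$ for one source
and one target. This bound does not depend on the number of nodes of the move
graph, which matters because our graphs are exponentially large.

Families of small sets are the adversary structures of Hirt and
Maurer~\cite{HM00}. Deductive proofs of threshold protocols often replace
arithmetic by intersection properties~\cite{BLLPS19}. Theorem~\ref{th:main}
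shows that, in our logic, this loses only the value of the constant. If a problem
has no $t$-model of size above $ct$, then for some $c'$ it is already
inconsistent with the assumption that no $c'$ small sets cover the domain.

\subsection{Future Work}

The constant $c$ given by our proof is doubly exponential, and a singly
exponential bound would be desirable. We do not know whether the least $t$ in
case~(B) always grows as a power of $m$, or whether its order of growth can be
computed. The procedure has not been implemented. Its token systems are nested
finite reachability problems, so symbolic model checking is a natural starting
point.

\end{document}
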